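\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dp}{D_{\mathrm{par}}}
\newcommand{\Da}{D_{\mathrm{ad}}}
\newcommand{\PS}{\mathsf{PSPACE}}

\title{On the complexity of tensorizing the diamond distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total variation distance between two product distributions can be approximated from the factors, to relative error $\eps$, in time polynomial in the input size and $1/\eps$. We show that for products of quantum channels, the corresponding problem captures all of polynomial space. Estimating the diamond distance between $\Phi_1\otimes\cdots\otimes\Phi_n$ and $\Psi_1\otimes\cdots\otimes\Psi_n$ to inverse-polynomial additive error is $\PS$-complete, even when every factor maps one qubit to seven. Approximating the associated error probability is $\PS$-hard even within a factor of $2^{n^c}$, for some constant $c>0$. The optimal bias of an adaptive tester is also $\PS$-complete to estimate to inverse-polynomial error, even for constant-size factors whose input is one classical bit. Both completeness results persist for $n$ uses of a single pair of channels, provided the dimension may grow polynomially with $n$.
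\end{abstract}

\section{Introduction}
A tensorization theorem recovers the distance between two product objects from their factors. For probability distributions under total variation, the picture is now rather complete. \citet{K25} showed that the marginal distances determine the distance between the products only up to a factor of order $\sqrt n$, and asked for tractable upper and lower bounds of bounded ratio. Such bounds were found by \citet{AKVZ26} and \citet{S26}. Exact computation is $\#\mathsf P$-hard \citep{BGMMPV23}, but there are fully polynomial approximation schemes \citep{FGJW23,FLL24}. For product quantum states, \citet{HMNW26} approximate the trace distance within a factor of $4.73$ in polynomial time.

The next object in this sequence is a quantum channel. Its variational metric is the diamond distance, and the distance between two tensor products measures how well one can tell two devices apart by repeated, independent uses. For a single explicitly given pair of channels, the distance is a small semidefinite program \citep{W09}. For channels described by arbitrary quantum circuits, estimating it is $\PS$-complete \citep{RW05,JJUW11}. A tensor product of small channels has no interaction among its factors, so one might expect it to behave like the first case. We show that it is as hard as the second.

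\paragraph{Notation.}
A \emph{channel} is a completely positive trace-preserving map between matrix algebras. As an input to an algorithm, it is given by its full Choi matrix, with entries in $\mathbb Q(\mathrm i,\sqrt2)$. A channel has \emph{classical input} if it begins by measuring in the standard basis. We identify a pure state $\psi$ with its density matrix, write $\av X=\Tr X\psi$, and suppress the identity on reference systems. We put $[n]=\{1,\dots,n\}$.

Let $(\Phi_i,\Psi_i)$, $i\in[n]$, be pairs of channels. A \emph{tester} has one use of each of $n$ boxes, or \emph{sites}, which contain either $\Phi_1,\dots,\Phi_n$ or $\Psi_1,\dots,\Psi_n$. Its \emph{bias} is its acceptance probability under the first hypothesis minus that under the second. A \emph{parallel} tester prepares all inputs in advance, possibly entangled with each other and with a reference. Its optimal bias is the diamond distance
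\[
\Dp=\frac12\Big\Vert\bigotimes_{i=1}^n\Phi_i-\bigotimes_{i=1}^n\Psi_i\Big\Vert_\diamond
=\max_\psi\frac12\Big\Vert\Big(\bigotimes_{i=1}^n\Phi_i\Big)(\psi)-\Big(\bigotimes_{i=1}^n\Psi_i\Big)(\psi)\Big\Vert_1 .
\]
An \emph{adaptive} tester uses the sites in the order $1,\dots,n$, with arbitrary quantum memory and operations in between. Its optimal bias is $\Da$. For $D\in\{\Dp,\Da\}$, the least error probability under equal priors is $(1-D)/2$.

By \emph{estimating $D$} we mean the following promise problem: given the list of $n$ pairs, a rational $a$, and $1/\eps$ in unary, decide whether $D\ge a+\eps$ or $D\le a$.

Our main result is the following.

\begin{theorem}\label{thm:main}
Estimating $\Dp$ is $\PS$-complete, even if every $\Phi_i$ and $\Psi_i$ maps one qubit to seven qubits.
\end{theorem}

Thus the diamond distance between products has no fully polynomial approximation scheme unless $\mathsf P=\PS$, and no quantum one unless $\mathsf{BQP}=\PS$. For the error probability, even very crude estimates are out of reach.

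\begin{theorem}\label{thm:error}
There is an absolute constant $c>0$ such that approximating $1-\Dp$ within a factor of $2^{n^c}$ is $\PS$-hard, again for channels from one qubit to seven.
\end{theorem}

In particular, unless $\mathsf P=\PS$, the error probability has no polynomial-time computable upper and lower bounds of bounded ratio.

For classical channels, $\Da$ is given by a dynamic program over one real number, the posterior probability of the first hypothesis. Quantum outputs alone destroy this simplicity.

\begin{theorem}\label{thm:ad}
Estimating $\Da$ is $\PS$-complete, even if every $\Phi_i$ and $\Psi_i$ maps one classical bit to seven qubits.
\end{theorem}

Most work on channel discrimination concerns repeated uses of the same channel. This case is no easier, once the dimension is allowed to grow.

\begin{theorem}\label{thm:power}
Estimating $\Dp$ and estimating $\Da$ remain $\PS$-complete when $\Phi_1=\dots=\Phi_n$ and $\Psi_1=\dots=\Psi_n$, with input and output dimensions polynomial in $n$. For $\Da$, the channels may be taken to have classical input.
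\end{theorem}

It follows that good testers can be hard to build, and not only hard to find. Suppose that bias $D-\eps$ could always be attained by a quantum circuit of size polynomial in $1/\eps$ and the description length of the $n$ pairs. That circuit would be a classical witness which a quantum computer could check by sampling. For either kind of tester, Theorem~\ref{thm:power} would then give $\mathsf{QCMA}=\PS$.

All four proofs rest on one observation. Let each site emit a random classical flag, together with some much weaker evidence about the hypothesis. The weak evidence affects the optimal decision only when the likelihood ratios of the flags cancel exactly. We arrange for such ties to occur, to leading order, only on prescribed small sets of sites. Independent sites then behave like a verifier that picks a random local test from a list of our choice. An adaptive tester could cheat by reading the flags early. We prevent this by writing them in slightly nonorthogonal states, so that reading them costs more bias than it gains.

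\paragraph{Open problem.}
The gaps in Theorems~\ref{thm:main}, \ref{thm:ad} and~\ref{thm:power} are inverse polynomials of large degree, and our proofs say nothing about constant accuracy. Can $\Dp$ and $\Da$ be estimated in polynomial time for each fixed $\eps$?

\paragraph{Related work.}
The closest results are those of \citet{HMNW26} on product states and of \citet{RW05} on general circuits. The latter was extended to circuits of logarithmic depth by \citet{R08}. For products of small channels, the only earlier hardness result that we know of is the $\#\mathsf P$-hardness of exact computation, inherited from distributions. \citet{HMeNW25} give efficiently computable lower bounds on the parallel and adaptive error probabilities. \citet{BDSW24} use permutation symmetry to optimize over parallel testers in time polynomial in $n$, for identical factors of fixed dimension. Theorems~\ref{thm:main} and~\ref{thm:power} show that neither of these two assumptions can be dropped unless $\mathsf P=\PS$.

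Several of our ingredients are borrowed. Subset sums of log-likelihoods already appear in the hardness proof of \citet{BGMMPV23}. Lemma~\ref{lem:guess} is Kitaev's clock construction \citep{KSV02}, applied to the circuits of \citet{RW05}. Theorem~\ref{thm:ad} starts from the games against nature of \citet{P85}. Lemma~\ref{lem:hide} is a quantitative instance of the principle that nonorthogonal states cannot be read without disturbance \citep{BBM92,KI02}.

\section{Proofs}

\subsection{Membership in PSPACE, weak bits, a local guessing problem}

Consider a verifier who picks one of the two hypotheses uniformly and applies its channels to registers supplied by a prover, either all at once or one at a time. The verifier returns the outputs and accepts if the prover names the hypothesis. The optimal acceptance probability is $(1+D)/2$, and explicitly given channels can be implemented to inverse-polynomial accuracy by circuits of polynomial size. Quantum interactive proofs tolerate an inverse-polynomial gap \citep{KW00}, and $\mathsf{QIP}=\PS$ \citep{JJUW11}. Hence both estimation problems are in $\PS$, and it remains to prove hardness. Fix a $\PS$-complete language and an instance $x$. Throughout, $\poly$ means polynomial in $|x|$, and $O(\cdot)$ hides absolute constants.

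Call $\Phi,\Psi$ \emph{$\delta$-close} if $\mathrm e^\delta\Phi-\Psi$ and $\mathrm e^\delta\Psi-\Phi$ are completely positive. If $n$ pairs are each $\delta$-close, the probability of any outcome of any tester changes by a factor of at most $\mathrm e^{n\delta}$ between the hypotheses.

A \emph{bit of strength $y$} is a $\pm1$ variable with mean $y$ under the first hypothesis and mean $-y$ under the second. Suppose that $z_0$ has strength $4\kappa$ and that $z_1,\dots,z_5$ have strengths $\kappa\chi_j$, where $\chi_j\in\{0,\pm1\}$. The two densities relative to fair bits are $\lambda_\pm=(1\pm4\kappa z_0)\prod_j(1\pm\kappa\chi_jz_j)$. With $S=\sum_j\chi_jz_j$, we have
\begin{equation}\label{eq:and}
\tfrac12(\lambda_+-\lambda_-)=\kappa(S+4z_0)+O(\kappa^3),
\qquad
\tfrac12\big(|S+4|+|S-4|\big)=4+\one[|S|=5].
\end{equation}
For fixed $\chi$, the optimal bias is therefore $\kappa\big(4+\frac1{16}\one[\text{all }\chi_j\ne0]\big)+O(\kappa^3)$.

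Let $\mathcal L$ consist of the eight rank-one projectors belonging to four qubit bases: the standard basis, the basis $\ket\pm$, the eigenbasis of the Hadamard gate, and $(\ket0\pm\mathrm e^{\mathrm i\pi/4}\ket1)/\sqrt2$. A \emph{term} is a tensor product of five members of $\mathcal L$ on five distinct qubits. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:guess}
Put $k=|x|+2$. In polynomial time one can construct a system of $N$ qubits, a subset $\mathcal O$ of them, two distinct qubits $f,g\notin\mathcal O$, a sum of terms $H=\sum_{j=1}^h\Pi_j$, and a rational $\tau\in[1/\poly,1]$ with the following property. For a pure state $\psi$ of the qubits and a reference, put
\[
G(\psi)=\nrm{\Tr_{[N]\setminus\mathcal O}Z\psi}_1,
\qquad
J(\psi)=\av F-\nrm{\Tr_{[N]\setminus\mathcal O}FZ\psi}_1,
\]
where $F=\proj1$ acts on $f$ and $Z=\proj0-\proj1$ acts on $g$.
\begin{itemize}
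\item If $x$ is a yes-instance, some $\psi$ has $\av H=0$, $G(\psi)\ge3\tau/4$ and $J(\psi)\le2^{-k}$.
\item If $x$ is a no-instance, every $\psi$ has $G(\psi)\le\tau/2+9\tau^{-3}\av H$ and $\av H+J(\psi)\ge\tau^4/576$.
\end{itemize}
\end{lemma}

\subsection{Selecting a local test by a tie}\label{sec:tie}

Suppose that we are given $N$ \emph{data sites} and a set $[R]$ of \emph{options}. Each option belongs to one data site, and each site has at most nine. We are also given a list of $M$ \emph{tests}, with repetitions allowed. A test is a nonempty set $e$ of at most five options from distinct sites.

For $0\le u\le R$, put $A_u=3\sum_{j=0}^{11}(u+1)^jB^j$ with $B=13(R+1)^{11}$, and let $A=\max_uA_u$. For integers $c_u$,
\begin{equation}\label{eq:sidon}
\sum_uc_uA_u=0\ \text{ and }\ \sum_u|c_u|\le12
\quad\Longrightarrow\quad c=0.
\end{equation}
Indeed, the twelve integers $\sum_uc_u(u+1)^j$ have modulus less than $B$, so they all vanish. The Vandermonde determinant then gives $c=0$.

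Every site will emit an integer \emph{flag}. After the data sites we place three kinds of \emph{tail sites}, which ignore their inputs. The possible flags and their \emph{orders} are as follows.
\begin{center}
\begin{tabular}{lll}
site & flags of order $0$ & other flags\\\hline
data site & $0$ & $\pm A_u$ for each of its options $u$, of order $1$\\
one offset site & $\pm A_0$ & none\\
one site for each test $e$ & $0$ & $\pm(A_0+\sum_{u\in e}A_u)$, of order $11-|e|$\\
one probe site for each $b\in[7A]$, $3\nmid b$ & $0$ & $\pm b$, of order $6$
\end{tabular}
\end{center}
Option $u$ \emph{fires} if its site emits $\pm A_u$. The probe sites are needed only for Theorem~\ref{thm:ad}. The total number $n$ of sites is polynomial in $N+M$, and every flag has modulus at most $7A\le2n$.

A \emph{pattern} $\omega$ assigns a flag to every site. Let $|\omega|$ be its total order and $L(\omega)$ the sum of its flags, so that $|L(\omega)|\le2n^2$. For parameters $0<\theta\le1/(20n)$ and $r>1$, define the product distributions
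\begin{equation}\label{eq:PQ}
P(\omega)=\nu^{-1}\theta^{|\omega|}r^{L(\omega)},
\qquad
Q(\omega)=\nu^{-1}\theta^{|\omega|}r^{-L(\omega)}.
\end{equation}
By symmetry they have the same normalizing constant $\nu$, which is a product over the sites. A pattern is a \emph{tie} if $L(\omega)=0$.

\begin{lemma}\label{lem:tie}
The ties of order at most $11$ are exactly two for each test $e$. They have order $11$. In them, precisely the options in $e$ fire, and the only nonzero tail flags are those of the offset site and the site of $e$. Moreover, for all $j\ge0$,
\begin{equation}\label{eq:tail}
\sum_{|\omega|\ge j}\theta^{|\omega|}\le6(20n\theta)^j .
\end{equation}
\end{lemma}
\begin{proof}
In a pattern of order at most $11$, at most one test or probe site has a nonzero flag. If it is a probe site, then $3\nmid L(\omega)$. If there is none, then $L(\omega)$ is a signed sum of $A_0$ and at most eleven other $A_u$, and is nonzero by \eqref{eq:sidon}. If it is the site of $e$, then at most $|e|$ options fire, so $L(\omega)$ is a signed sum of at most $1+6+5$ numbers $A_u$. By \eqref{eq:sidon}, it vanishes only if they cancel formally. This determines $\omega$ up to a global sign.

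At $\theta=1/(20n)$, we have $\sum_\omega\theta^{|\omega|}\le2(1+18\theta)^n\le6$, and \eqref{eq:tail} follows by scaling.
\end{proof}

Now attach a pair of channels, the \emph{action}, to each flag of each site, with the same action for opposite flags. The channel $\Phi_i$ draws a flag from the $i$th marginal of $P$, outputs it, and applies the first member of its action. The channel $\Psi_i$ uses $Q$ and the second member. Our actions will have output dimension at most $4$ and a site has at most $19$ flags, so seven output qubits suffice. The best bias on input $\psi$ is
\begin{equation}\label{eq:bias}
\beta(\psi)=\sum_\omega\tfrac12\nrm{P(\omega)\Phi_\omega(\psi)-Q(\omega)\Psi_\omega(\psi)}_1,
\end{equation}
where $\Phi_\omega,\Psi_\omega$ are the tensor products of the actions. The two ties of $e$ together contribute $2\nu^{-1}\theta^{11}\beta_e(\psi)$, where $\beta_e(\psi)=\frac12\nrm{\Phi_\omega(\psi)-\Psi_\omega(\psi)}_1$ for either of them.

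In the proofs of Theorems~\ref{thm:main} and~\ref{thm:ad}, we take $r=1+\eta$ with $0<\eta\le1/(2n^2)$. Then $r^{|L(\omega)|}\le\mathrm e$ and $2\le\nu\le6\mathrm e$. Up to absolute constants,
\begin{equation}\label{eq:weak}
P(\omega)\asymp Q(\omega)\asymp\theta^{|\omega|},
\qquad
|P(\omega)-Q(\omega)|\asymp\theta^{|\omega|}\eta\,|L(\omega)|.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The data sites are the qubits of Lemma~\ref{lem:guess}. Put $\Lambda=9\tau^{-3}$ and $\kappa=\theta\eta$, where $\theta$ will be a small inverse polynomial. The actions of the data sites are as follows.
\begin{itemize}
\item On flag $0$, a site in $\mathcal O$ outputs its qubit unchanged, and any other site discards its qubit.
\item Each site has an option for each $\Pi\in\mathcal L$. It measures $\{\Pi,I-\Pi\}$ and outputs the outcome together with a bit. The bit has strength $\kappa$ if the outcome is $\Pi$, and strength $0$ otherwise.
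\item Site $g$ has one further option, \emph{guess}. It measures $Z$, obtaining $y=\pm1$, and outputs only a bit of strength $\kappa y/(16\Lambda)$.
\end{itemize}
Each $I-\Pi_j$ is a sum of $31$ terms, obtained by complementing a nonempty subset of the five factors of $\Pi_j$. Each of these $31h$ terms $\Pi$ defines a test with five options. On a nonzero flag, the site of this test outputs a bit of strength $4\kappa$. There is one more test, $\{\text{guess}\}$. Its site, like the remaining tail sites, outputs only a flag.

In the test of a term $\Pi$, the measurement outcomes are visible to the tester. Their law, and the remaining quantum state given the outcomes, do not depend on the hypothesis. Hence \eqref{eq:and} gives $\beta_e=\kappa(4+\av\Pi/16)+O(\kappa^3)$. In the guess test, the two unnormalized output states with bit $z$ differ by $\frac{\kappa z}{16\Lambda}\Tr_{[N]\setminus\mathcal O}Z\psi$, so $\beta_e=\kappa G(\psi)/(16\Lambda)$. Summing,
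\[
\sum_e\beta_e(\psi)=\kappa\Big(124h+\frac h{16}\Big)+\frac\kappa{16}\Big(\frac{G(\psi)}\Lambda-\av H\Big)+O(n\kappa^3).
\]

For every pattern, $\Phi_\omega$ and $\Psi_\omega$ are $O(n\kappa)$-close. If $\omega$ is not a tie, then $P(\omega)$ and $Q(\omega)$ differ by a factor of at least $(1+\eta)^2$. For $n\theta$ small, the corresponding operator in \eqref{eq:bias} is therefore semidefinite, and its trace norm is exactly $|P(\omega)-Q(\omega)|$. So the non-ties contribute $\TV(P,Q)$, whatever the input. By \eqref{eq:tail}, the ties of order at least $12$ contribute $O(n^{13}\theta^{12}\kappa)$. We obtain
\[
\Dp=a_0+\frac{\theta^{11}\kappa}{8\nu}\Big[\max_\psi\Big(\frac{G(\psi)}\Lambda-\av H\Big)+O(n^{13}\theta)\Big],
\]
where $a_0=\TV(P,Q)+2\nu^{-1}\theta^{11}\kappa(124h+h/16)$. The number $\TV(P,Q)$ depends only on the laws of the integer $L(\omega)\in[-2n^2,2n^2]$, which can be computed by convolution in polynomial time.

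By Lemma~\ref{lem:guess}, the maximum is at least $3\tau/(4\Lambda)$ for a yes-instance and at most $\tau/(2\Lambda)$ for a no-instance. Choose $\theta=1/\poly$ so that the error term is at most $\tau/(16\Lambda)$, and take $\eta=1/(2n^2)$. The two cases are then separated by a computable threshold and an inverse-polynomial gap. \qed

\medskip
The choice of $\theta$ did not depend on $\eta$. We record this for later use:
\begin{quote}
$(\star)$ There is $\sigma\in[1/\poly,1]$ such that, for every inverse-polynomial $\eta\le1/(2n^2)$, the reduction produces $n$ pairs that are $5n\eta$-close, with gap at least $\sigma\eta$. Neither $n$ nor $\sigma$ depends on $\eta$.
\end{quote}

\subsection{Proof of Theorem~\ref{thm:error}}

We keep the data sites, the options and the action on flag $0$, but now make the evidence strong. The option for $\Pi\in\mathcal L$ measures $\{\Pi,I-\Pi\}$. It outputs a blank on outcome $\Pi$, and otherwise a bit of strength $1$, which reveals the hypothesis. The guess option measures $Z$, obtaining $y$, and outputs a bit of strength $y$. Tail sites output only their flags.

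The tests are the terms $\Pi_j$ themselves, and one test consisting of the guess option and the option $\proj1$ at site $f$. For these tests, $1-\beta_e(\psi)$ equals $\av{\Pi_j}$ and $J(\psi)$, respectively.

By \eqref{eq:bias},
\[
1-\beta(\psi)=\sum_\omega\tfrac12\Big(P(\omega)+Q(\omega)-\nrm{P(\omega)\Phi_\omega(\psi)-Q(\omega)\Psi_\omega(\psi)}_1\Big).
\]
Each summand lies between $0$ and $\min\{P(\omega),Q(\omega)\}$. By \eqref{eq:PQ} and \eqref{eq:tail}, the non-ties contribute at most $6/(\nu r)$, and the ties of order at least $12$ at most $6(20n\theta)^{12}/\nu$. Take $\theta=2^{-k}(20n)^{-12}$ and $r=2^k\theta^{-11}$. All probabilities have polynomial bit length, because the flags are polynomially bounded. We get
\[
0\le\frac{\nu(1-\Dp)}{2\theta^{11}}-\min_\psi\big(\av H+J(\psi)\big)\le6\cdot2^{-k}.
\]
The fraction is thus at most $7\cdot2^{-k}$ for a yes-instance and at least $\tau^4/576$ for a no-instance. Since $n$ and $1/\tau$ are polynomial in $k$, the ratio of these bounds exceeds $2^{2n^c}$ for a suitable $c>0$ and all large $|x|$. \qed

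\subsection{Hiding the flags}\label{sec:hide}

We now construct the channels for Theorem~\ref{thm:ad}. Consider a game in which bits $w_1,\dots,w_N$ are set in order, some by a player and the others by public fair coins. A formula with $h$ clauses is given, each a disjunction of literals on five distinct variables. In this subsection and the next, $H(w)$ is the number of violated clauses, and $H_*$ is the minimum of $\E H(w)$ over the player's strategies.

It is $\PS$-hard to distinguish $H_*=0$ from $H_*\ge1/2$. Indeed, every language in $\PS$ has a public-coin interactive proof with perfect completeness and soundness $1/2$ \citep{Sh92}. The verifier's final computation is encoded by a formula whose auxiliary variables the player sets last, and the clauses are padded to width five.

Data site $i$ has four options $(i,c,\zeta)$, where $c\in\{0,1\}$ and $\zeta=\pm1$. There is a test for each clause, each of its $31$ satisfying assignments $c$, and each of the $32$ sign vectors $\zeta$. On a nonzero flag, the site of a test outputs a bit of strength $4\kappa$. Tail flags are output classically.

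Data site $i$ reads $w_i$ from its input if the player sets it, and draws it uniformly otherwise. It draws its flag according to \eqref{eq:PQ}. It then outputs three things:
\begin{itemize}
\item the value $w_i$;
\item a bit $z_i$, of strength $\kappa\zeta\one[w_i=c]$ if $(i,c,\zeta)$ fires, and of strength $0$ if no option fires;
\item in place of its flag $j$, the state $v_j\in\mathbb C^9$, where $v_0=\ket0$ and $v_j=\sqrt{1-\xi^2}\,\ket j+\xi\ket0$ for $j\ne0$.
\end{itemize}
Here $n^2\theta$ is below a small absolute constant, $0<\xi\le\theta$, and $\kappa=\xi^3\eta$. Put $S_e=\sum_{(i,c,\zeta)\in e}\zeta z_i\one[w_i=c]$. In a satisfied clause, exactly one assignment matches $w$, and exactly two sign vectors align the five bits. Hence, for all $w$ and $z$,
\begin{equation}\label{eq:count}
\sum_e\one[|S_e|=5]=2\big(h-H(w)\big).
\end{equation}

We write $O^*(\cdot)$ to hide a factor $\theta^{-C}$, where $C$ is an absolute constant. This absorbs powers of $n$, but no dependence on $\xi$ or $\eta$. Split a pattern as $\omega=(s,t)$, into its data and tail parts. Put $v_s=\bigotimes_iv_{s_i}$ and
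\[
d_t(s)=P(s,t)-Q(s,t),\qquad
\Delta_t=\sum_sd_t(s)\,v_sv_s^*,\qquad
D_0=\sum_t\Tr(\Delta_t)_+ .
\]
Since $\nrm{v_s-\ket s}=O(n\xi)$, we get from \eqref{eq:tail} and \eqref{eq:weak} that
\begin{equation}\label{eq:D0}
\TV(P,Q)-D_0=O^*(\xi\eta).
\end{equation}

Fix an adaptive tester. In the \emph{fair experiment}, all bits $z_i$ and all bits of test sites are replaced by fair coins. The whole interaction is then a measurement of the data flag registers. So the acceptance probability given $(s,t)$ is $v_s^*E_tv_s$, for some $0\le E_t\le I$. The bias in the fair experiment is $\sum_t\Tr E_t\Delta_t=D_0-\ell$, where
\begin{equation}\label{eq:loss}
\ell=\sum_t\Big(\Tr(I-E_t)(\Delta_t)_++\Tr E_t(\Delta_t)_-\Big)\ge0.
\end{equation}
Let $\mu_s$ be the law of $(w_i,z_i)_{i\in[N]}$ given $s$ in the fair experiment. It does not depend on $t$, because the tail sites come last. We write $0$ for the data pattern in which nothing fires.

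\begin{lemma}\label{lem:hide}
If at most five options fire in $s$, then $\TV(\mu_s,\mu_0)=O^*\big(\xi+\xi^{-1}\sqrt{\ell/\eta}\big)$.
\end{lemma}
\begin{proof}
Fix an event determined by $(w,z)$. Its probability under $\mu_s$ is $v_s^*Kv_s$, for some $0\le K\le I$ that does not depend on $t$. For each $t$, splitting the event according to the tester's decision gives $K=K'+K''$, with $0\le K'\le E_t$ and $0\le K''\le I-E_t$. Let $\gamma>0$, and let $a,b$ be unit vectors in the spectral subspaces of $\Delta_t$ for $[\gamma,\infty)$ and $(-\infty,-\gamma]$. By \eqref{eq:loss}, both $a^*K''a$ and $b^*K'b$ are at most $\ell/\gamma$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:offdiag}
|a^*Kb|\le2\sqrt{\ell/\gamma}.
\end{equation}

We apply this only to tail patterns $t$ whose nonzero flags are the offset and one probe. For these, $L(t)$ is never divisible by $3$, and it can be any such integer in $[-6A,6A]$. Every $L(s)$ is divisible by $3$, so $d_t(s)\ne0$.

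Write $s\prec s'$ if $s'$ arises from $s$ by making one zero flag nonzero. Write $s\sim s'$ if $s\prec s'$ or $s'\prec s$, and let $s\vee s'$ then be the larger of the two. By \eqref{eq:weak},
\begin{equation}\label{eq:ratio}
|d_t(s')|\le O(n^2\theta)\,|d_t(s)|\le\tfrac12|d_t(s)|
\qquad\text{whenever } s\prec s'.
\end{equation}
The product operator $V:\ket s\mapsto v_s$ equals $I+\xi\Gamma+O(n^2\xi^2)$ in operator norm, where $\Gamma\ket s=\sum_{s'\prec s}\ket{s'}$. Since $\Delta_t=V\operatorname{diag}(d_t)V^*$,
\[
\Delta_t\ket s=d_t(s)\ket s+\xi\sum_{s'\sim s}d_t(s\vee s')\ket{s'}+O^*(\xi^2\eta).
\]
Define
\[
a_s=\ket s+\xi\sum_{s'\sim s}\frac{d_t(s\vee s')}{d_t(s)-d_t(s')}\ket{s'} .
\]
The sum has $O(n)$ coefficients, each of modulus at most $1$ by \eqref{eq:ratio}. Substitution shows that $(\Delta_t-d_t(s))a_s=O^*(\xi^2\eta)$.

Call $s$ \emph{small} if at most six options fire in it. Then $|d_t(s)|\gtrsim\theta^{12}\eta$ by \eqref{eq:weak}. Hence $a_s$ lies within $O^*(\xi^2)$ of the spectral subspace for eigenvalues at distance at most $|d_t(s)|/2$ from $d_t(s)$. Put $\alpha=\xi^2+\sqrt{\ell/\eta}$. If $s,s'$ are small and $-L(t)$ lies strictly between $L(s)$ and $L(s')$, then $d_t(s)$ and $d_t(s')$ have opposite signs, and \eqref{eq:offdiag} gives
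\begin{equation}\label{eq:approx}
a_s^*Ka_{s'}=O^*(\alpha).
\end{equation}
By \eqref{eq:sidon}, distinct small patterns have distinct sums, so such a $t$ exists for any two of them. Consequently $K_{ss'}=O^*(\xi+\alpha)$ for all distinct small $s,s'$.

Now let $s\prec s'$, with at most five options firing in $s'$. All neighbors of $s$ and $s'$ are small. Expanding \eqref{eq:approx}, and using the bound just obtained on the off-diagonal entries that are multiplied by $\xi$, we find
\begin{equation}\label{eq:two}
K_{ss'}+\xi y_t\,(K_{s's'}-K_{ss})=O^*(\alpha),
\qquad
y_t=\frac{d_t(s')}{d_t(s)-d_t(s')}.
\end{equation}
Here $|L(s')-L(s)|=A_u\ge3$ for some option $u$. For $j=1,2$, choose $t_j$ so that $-L(t_j)$ lies between the two sums, at distance $j$ from $L(s')$. Then
\[
y_{t_j}=-\frac{q_j}{1+q_j},
\qquad
q_j=\theta\,\frac{\sinh(j\log r)}{\sinh((A_u-j)\log r)}\le\frac12 .
\]
We have $q_2\ge2q_1$ and $q_1\gtrsim\theta/n$, so $|y_{t_2}-y_{t_1}|\gtrsim\theta/n$. Subtracting the two instances of \eqref{eq:two} gives $K_{s's'}-K_{ss}=O^*(\alpha/\xi)$.

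At most five such steps connect the pattern in the statement to $0$. Finally, $v_s^*Kv_s=K_{ss}+O^*(\xi)$, and the event was arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ad}}

For the channels of Section~\ref{sec:hide}, we claim that
\begin{equation}\label{eq:adval}
\Da=D_0+\frac{2\theta^{11}\kappa}\nu\Big[4M+2h-2H_*+O(n^{13}\theta)+O^*(\xi)\Big].
\end{equation}

\emph{Upper bound.} Fix a tester. Given the pattern $\omega$, let $a_\omega,b_\omega,c_\omega$ be its acceptance probabilities under the first hypothesis, under the second, and in the fair experiment. Its bias is $\sum_\omega(P(\omega)a_\omega-Q(\omega)b_\omega)$. Both $a_\omega$ and $b_\omega$ equal $(1+O(n\kappa))c_\omega$, and the same holds for the rejection probabilities.

If $\omega$ is not a tie and $d=P(\omega)-Q(\omega)$, then $P(\omega)+Q(\omega)=O(|d|/\eta)$. So for some $\kappa'=O(n\kappa/\eta)\le1/2$,
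\[
P(\omega)a_\omega-Q(\omega)b_\omega\le
\begin{cases}
d-(1-\kappa')\,d\,(1-c_\omega),&d>0,\\
(1-\kappa')\,d\,c_\omega,&d<0.
\end{cases}
\]
Summing and using \eqref{eq:D0}, the non-ties contribute at most
\[
(1-\kappa')(D_0-\ell)+\kappa'\TV(P,Q)\le D_0-\ell/2+O^*(\kappa\xi).
\]

The ties of order at least $12$ contribute $O(n^{13}\theta^{12}\kappa)$. Let $\omega=(s,t)$ be a tie of the test $e$. The strength of each bit is determined before that bit is drawn. Hence the functions $\lambda_\pm$ of \eqref{eq:and} are the densities of the two hypotheses relative to the fair experiment. In that experiment, the bit $z_0$ of the test site is independent of $(w,z)$. Thus
\[
a_\omega-b_\omega\le\tfrac12\E|\lambda_+-\lambda_-|=\kappa\big(4+\mu_s(|S_e|=5)\big)+O(\kappa^3).
\]
Replace $\mu_s$ by $\mu_0$ using Lemma~\ref{lem:hide}. The total error in the bias is at most
\[
O^*\Big(\kappa\xi+\frac\kappa\xi\sqrt{\ell/\eta}\Big)
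\le\frac\ell2+O^*\Big(\kappa\xi+\frac{\kappa^2}{\xi^2\eta}\Big)
=\frac\ell2+O^*(\kappa\xi),
\]
and the term $\ell/2$ cancels against the loss on the non-ties. Under $\mu_0$, the flag states are fixed and the bits $z_i$ are fair coins. So $w$ is generated by a randomized strategy in the game, and $\E H(w)\ge H_*$. Now \eqref{eq:count} gives the upper bound in \eqref{eq:adval}.

\emph{Lower bound.} Play an optimal strategy in the game, and store the flag registers untouched. After seeing $t$, measure them with the projectors onto the positive, negative and null spaces of $\Delta_t$. Accept on the first outcome and reject on the second. On the third, measure in the standard basis. Accept if the result forms with $t$ a tie of some test $e$ and $S_e+4z_0>0$.

The vectors $v_s$ are linearly independent, so the range of $\Delta_t$ is spanned by those $v_s$ with $d_t(s)\ne0$. Non-ties therefore never give the third outcome, and they contribute exactly $D_0$. On a tie, the first two outcomes contribute nothing to the bias.

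If $(s,t)$ is a tie, the null space contains $(V^*)^{-1}\ket s$, which is within $O^*(\xi)$ of both $\ket s$ and $v_s$. So with probability $1-O^*(\xi)$, the tester obtains the third outcome and then reads $s$. This event is independent of $w$ and the bits. By \eqref{eq:and}, a tie of $e$ therefore has
\[
a_\omega-b_\omega=\kappa\big(4+\mu_0(|S_e|=5)\big)+O^*(\kappa\xi).
\]
The other ties are bounded as before, and \eqref{eq:count} completes the proof of \eqref{eq:adval}.

\emph{Parameters.} Choose first $\theta$ and then $\xi$, both inverse polynomial, so that the errors in the bracket of \eqref{eq:adval} total at most $1/10$. We may take $\theta\le(20n)^{-2}$, and both $\xi$ and $\sqrt{1-\xi^2}$ rational. Take any inverse-polynomial $\eta\le1/(2n^2)$. The cases $H_*=0$ and $H_*\ge1/2$ are then separated by a gap of order $\theta^{11}\xi^3\eta$.

It remains to compute $D_0$ to within a small fraction of this gap. By \eqref{eq:tail} and \eqref{eq:weak}, deleting the patterns of order at least $j$ changes $D_0$ by $O(n^2\eta\,\theta^{j/2})$, so a constant $j$ suffices. Polynomially many patterns remain, and each of their vectors $v_s$ has at most $2^j$ nonzero coordinates. The truncated $\Delta_t$ are thus explicit matrices of polynomial size, whose eigenvalues can be approximated in polynomial time. \qed

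\medskip
Since $\theta$ and $\xi$ do not depend on $\eta$, this reduction also has property $(\star)$.

\subsection{Proof of Theorem~\ref{thm:power}}

We let the tester choose which site to use, and add a classical channel that rewards the intended choices. This channel has input set $[n]$ and a distinguished \emph{idle} output. Consider a deterministic classical tester that uses it $n$ times, and let $i_1,\dots,i_n$ be its inputs when all outputs are idle. A parallel tester is \emph{orderly} if this sequence is a permutation of $[n]$. An adaptive tester is \emph{orderly} if $i_t=t$ for all $t$.

\begin{lemma}\label{lem:order}
Let $0<\vartheta\le1/(2n^2)$ be rational. For each of the two kinds of tester, one can compute in polynomial time a pair $W,W'$ of classical channels and a number $v$ such that:
\begin{itemize}
\item on each input, the idle output has the same probability under $W$ and $W'$, at least $1-2n\vartheta$;
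\item the best bias of an orderly tester is $v+O(n^6\vartheta^3)$;
\item every other deterministic tester has bias at most $v-\vartheta^2/8+O(n^6\vartheta^3)$.
\end{itemize}
\end{lemma}
\begin{proof}
On input $i$, the channel outputs either the idle symbol or a bit together with its strength. There are three ways to output a bit: with probability $\vartheta i/2$ at strength $1/i$, with probability $\vartheta n/2$ at strength $1/n$, and with probability $\vartheta^2\phi(i)$ at strength $1$. The function $\phi:[n]\to[0,n^2]$ is chosen below.

Let $y_1,y_2,\dots$ be the strengths of the successive bits received, taken to be $0$ if absent. With the best final decision, the bias is the expected modulus of the posterior mean of a uniform $\pm1$ hypothesis. After two bits, its conditional expectation is
\[
\tfrac12\big(|y_1+y_2|+|y_1-y_2|\big)=y_1+y_2-\min\{y_1,y_2\}.
\]
The expected number of further bits is $O((n^2\vartheta)^3)$. So the bias is
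\[
\E\sum_jy_j-\E\min\{y_1,y_2\}+O(n^6\vartheta^3).
\]
The inputs differ from $i_1,\dots,i_n$ with probability at most $2n^2\vartheta$. Hence the first term equals $n\vartheta+\vartheta^2\sum_t\phi(i_t)+O(n^6\vartheta^3)$.

Up to the same total error, we may compute the second term ignoring the third kind of bit and treating all idle probabilities as $1$. A first bit of strength $1/b$ at one given use, followed by a bit at a given later use with input $j$, then contributes $\vartheta^2(\min\{b,j\}+b)/4$. If the earlier input is $i$, this is to be summed over $b=i$ and $b=n$.

\emph{Parallel testers.} Take $\phi(i)=\frac14\sum_{u\le i}(2n-u-\frac12)$ and put $N_u=\#\{t:i_t\ge u\}$. Then $\sum_ti_t=\sum_uN_u$ and $\sum_{t<t'}\min\{i_t,i_{t'}\}=\sum_u\binom{N_u}2$. The coefficient of $\vartheta^2$ in the bias is
\[
\sum_t\phi(i_t)-\frac14\sum_{t<t'}\big(\min\{i_t,i_{t'}\}+i_t+i_{t'}+n\big)
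=C_n-\frac18\sum_{u=1}^n\big(N_u-(n-u+1)\big)^2 .
\]
The last sum vanishes exactly for permutations.

\emph{Adaptive testers.} After the first bit, the coefficient is maximized by always using the input $j=1$. Take $\phi(i)=i(2n-i)/8$. The coefficient is then
\[
\sum_t\Big(\phi(i_t)-\frac{(n-t)(i_t+n+2)}4\Big)=C_n-\frac18\sum_t(i_t-t)^2 .
\]

In each case $C_n$ is an explicit number depending only on $n$, and we put $v=n\vartheta+\vartheta^2C_n$.
\end{proof}

Take the pairs $(\Phi_i,\Psi_i)$ from $(\star)$ with $\eta=\vartheta^2/(80n^2)$, and let $D$ be their optimal bias. Put $\delta=\vartheta^2/8$, so that $\mathrm e^{5n^2\eta}-1\le\delta$ and $D\le\delta$. Define a channel $\Phi$ on $\mathbb C^n\otimes\mathbb C^2$ as follows. It measures the first register and outputs the result $i$, applies $\Phi_i$ to the second register, and outputs a sample from $W(\cdot\mid i)$. Define $\Psi$ in the same way from $\Psi_i$ and $W'$. If the original pairs have classical input, so do these. We claim that the optimal bias for $n$ uses of $(\Phi,\Psi)$ is
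\begin{equation}\label{eq:power}
v+D+O(n^6\vartheta^3).
\end{equation}

For the lower bound, follow the best orderly tester. While the classical channel stays idle, also run an optimal tester for the original pairs, and adopt its decision if all $n$ outputs are idle. That event has the same probability under both hypotheses, at least $1-2n^2\vartheta$. This adds at least $(1-2n^2\vartheta)D$ to the bias of the orderly tester.

For the upper bound, fix any tester. A \emph{transcript} $T$ lists the $n$ labels and the $n$ outputs of the classical channel. Let $p_T,p'_T$ be the products of its transition probabilities under $W$ and $W'$. Suppose the tester is fed the classical outputs in $T$. Let $a_T$ and $b_T$ be the probabilities that it produces the labels in $T$ and accepts, when the inner channels are the $\Phi_i$ and the $\Psi_i$, respectively. Closeness gives $|a_T-b_T|\le\delta b_T$, and the bias equals
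\[
\sum_T(p_T-p_T')\,b_T+\sum_Tp_T\,(a_T-b_T).
\]

The first sum is the bias of a tester for $(W,W')$ that simulates the $\Psi_i$ by itself. Its interaction is classical, so it is a mixture of deterministic testers of the same kind. Let $\pi$ be the weight of those that are not orderly. By Lemma~\ref{lem:order}, the first sum is at most $v-\delta\pi+O(n^6\vartheta^3)$.

In the second sum, the transcripts with a non-idle output contribute at most $2n^2\vartheta\delta$. The all-idle transcripts whose labels are not orderly contribute at most $\delta\pi$. On the remaining transcripts, $p_T$ is a constant at most $1$. Over these, $\sum_T(a_T-b_T)$ is the bias of a tester for the original pairs, namely the one that supplies idle outputs itself and rejects as soon as the labels fail to be orderly. They therefore contribute at most $D$. This proves \eqref{eq:power}.

By $(\star)$, the gap in $D$ is at least $\sigma\vartheta^2/(80n^2)$. Taking $\vartheta$ to be a small constant multiple of $\sigma n^{-8}$ makes the error in \eqref{eq:power} less than a quarter of this gap. \qed

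\appendix
\section{Auxiliary lemma}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
We use the completeness and polarization theorems of \citet{RW05}, together with $\PS\subseteq\mathsf{QIP}$. From $x$ one can compute in polynomial time two mixed-state circuits $C_0,C_1$ such that $\frac12\nrm{C_0-C_1}_\diamond$ is at least $1-2^{-k-1}$ for a yes-instance and at most $2^{-k-1}$ for a no-instance.

Form a unitary circuit that prepares an ancilla $c$ in the state $\ket+$ and then, controlled on $c$, runs a dilation of $C_0$ or of $C_1$. Let $\mathcal O$ be the output qubits of these two circuits. By the Solovay--Kitaev theorem \citep{KSV02}, we may use only Hadamard, $\operatorname{diag}(1,\mathrm e^{\mathrm i\pi/4})$ and CNOT gates, with error at most $2^{-k-3}$ in operator norm. Add a qubit $g$ that starts in the state $\ket+$. Finish with a controlled-$Z$ gate on $c,g$ and a Hadamard gate on $g$; together they copy $c$ to $g$. Call the gates $U_1,\dots,U_m$ and put $\tau=1/(m+1)$.

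Add $m$ clock qubits, with time $t$ encoded as $1^t0^{m-t}$, and let $f$ be the last one. Kitaev's Hamiltonian $H$ is the sum of the following projectors.
\begin{itemize}
\item The projector $\proj{01}$ on each pair of consecutive clock qubits.
\item For each ancilla, including $g$, the projector onto the complement of its initial state, tensored with $\proj0$ on the first clock qubit.
\item For each $t\in[m]$, the projector
\[
\proj1_{t-1}\otimes\proj0_{t+1}\otimes\tfrac12\big(I-|1\rangle\langle0|_t\otimes U_t-|0\rangle\langle1|_t\otimes U_t^*\big),
\]
where factors on nonexistent clock qubits are omitted.
\end{itemize}
Each gate has an orthonormal eigenbasis of product vectors $\varphi$, whose factors lie in our four bases, with eigenvalues $\lambda\in\{\pm1,\mathrm e^{\mathrm i\pi/4}\}$. The last factor in the display is the sum of the projectors onto $(\ket0-\lambda\ket1)\otimes\varphi/\sqrt2$. After padding with $I=\proj0+\proj1$, the operator $H$ is therefore a sum of terms.

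The span of the legal clock states is invariant under $H$, and $H\ge I$ on its orthogonal complement. On that span, conjugation by $\sum_t\proj t\otimes U_t\cdots U_1$ turns $H$ into a direct sum of the quadratic forms
\[
\tfrac12\sum_{t=1}^m|y_t-y_{t-1}|^2+j|y_0|^2,
\]
where $j$ counts the wrongly initialized ancillas. By the Cauchy--Schwarz inequality, this form is at least $\tau^2\nrm y^2/2$ if $j\ge1$, or if $y$ is orthogonal to the constants. So the nonzero eigenvalues of $H$ are at least $\tau^2/2$. The states with $\av H=0$ are exactly the history states $\sqrt\tau\sum_t\ket t\otimes\psi_t$. Here $\psi_t$ is the state after $t$ gates, on some pure input $\rho$ that includes the reference.

In computing $G$ and $J$ for a history state, the clock is traced out, so different times do not interfere. For $t<m$, given the value of $c$, the qubit $g$ is in the state $\ket+$ or $\ket-$. As $c$ is traced out too, these times contribute nothing to the trace norms. Time $m$ contributes $\frac\tau2(C_0-C_1)(\rho)$, up to $\tau2^{-k-1}$ in trace norm. Since $\av F=\tau$, history states satisfy
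\[
J=\tau-G,
\qquad
\Big|G-\frac\tau2\nrm{(C_0-C_1)(\rho)}_1\Big|\le\tau2^{-k-1}.
\]
For a yes-instance, an optimal $\rho$ gives $G\ge\tau(1-2^{-k})$, which proves the first assertion. For a no-instance, every history state has $G\le\tau/4$ and $J\ge3\tau/4$.

By the spectral gap, any pure state $\psi$ is within $2\sqrt{2\av H}/\tau\le3\sqrt{\av H}/\tau$ of a history state in trace norm. In this norm $G$ is $1$-Lipschitz and $J$ is $2$-Lipschitz. Hence, for a no-instance,
\[
G(\psi)\le\frac\tau4+\frac{3\sqrt{\av H}}\tau\le\frac\tau2+\frac{9\av H}{\tau^3},
\qquad
J(\psi)\ge\frac{3\tau}4-\frac{6\sqrt{\av H}}\tau .
\]
If $\av H\le\tau^4/576$, the second inequality gives $J(\psi)\ge\tau/2$. Since $J\ge0$ always, we conclude that $\av H+J(\psi)\ge\tau^4/576$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Avital et~al.(2026)]{AKVZ26}
A.~Avital, A.~Kontorovich, R.~Vershynin, and G.~Zou.
Total variation distance between product distributions: an analytic proxy.
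arXiv:2609.21049, 2026.

\bibitem[Bennett et~al.(1992)]{BBM92}
C.~H. Bennett, G.~Brassard, and N.~D. Mermin.
Quantum cryptography without Bell's theorem.
\emph{Physical Review Letters}, 68:557--559, 1992.

\bibitem[Bergh et~al.(2024)]{BDSW24}
B.~Bergh, N.~Datta, R.~Salzmann, and M.~M. Wilde.
Parallelization of adaptive quantum channel discrimination in the non-asymptotic regime.
\emph{IEEE Transactions on Information Theory}, 70, 2024.

\bibitem[Bhattacharyya et~al.(2023)]{BGMMPV23}
A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran.
On approximating total variation distance.
In \emph{IJCAI}, pages 3479--3487, 2023.

\bibitem[Feng et~al.(2023)]{FGJW23}
W.~Feng, H.~Guo, M.~Jerrum, and J.~Wang.
A simple polynomial-time approximation algorithm for the total variation distance between two product distributions.
\emph{TheoretiCS}, 2, 2023.

\bibitem[Feng et~al.(2024)]{FLL24}
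W.~Feng, L.~Liu, and T.~Liu.
On deterministically approximating total variation distance.
In \emph{SODA}, pages 1766--1791, 2024.

\bibitem[He et~al.(2026)]{HMNW26}
K.~He, D.~Myrisiotis, J.~Nie, and Z.~Wan.
Approximating the trace distance between product quantum states.
arXiv:2608.01841, 2026.

\bibitem[Huang et~al.(2025)]{HMeNW25}
Z.~Huang, J.~J. Meyer, T.~Nuradha, and M.~M. Wilde.
Query complexities of quantum channel discrimination and estimation: a unified approach.
arXiv:2511.10832, 2025.

\bibitem[Jain et~al.(2011)]{JJUW11}
R.~Jain, Z.~Ji, S.~Upadhyay, and J.~Watrous.
QIP = PSPACE.
\emph{Journal of the ACM}, 58(6), 2011.

\bibitem[Kitaev and Watrous(2000)]{KW00}
A.~Kitaev and J.~Watrous.
Parallelization, amplification, and exponential time simulation of quantum interactive proof systems.
In \emph{STOC}, pages 608--617, 2000.

\bibitem[Kitaev et~al.(2002)]{KSV02}
A.~Kitaev, A.~Shen, and M.~Vyalyi.
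\emph{Classical and Quantum Computation}.
American Mathematical Society, 2002.

\bibitem[Koashi and Imoto(2002)]{KI02}
M.~Koashi and N.~Imoto.
Operations that do not disturb partially known quantum states.
\emph{Physical Review A}, 66:022318, 2002.

\bibitem[Kontorovich(2025)]{K25}
A.~Kontorovich.
On the tensorization of the variational distance.
\emph{Electronic Communications in Probability}, 30, paper 32, 2025.

\bibitem[Papadimitriou(1985)]{P85}
C.~H. Papadimitriou.
Games against nature.
\emph{Journal of Computer and System Sciences}, 31(2):288--301, 1985.

\bibitem[Rosgen(2008)]{R08}
B.~Rosgen.
Distinguishing short quantum computations.
In \emph{STACS}, 2008.

\bibitem[Rosgen and Watrous(2005)]{RW05}
B.~Rosgen and J.~Watrous.
On the hardness of distinguishing mixed-state quantum computations.
In \emph{IEEE Conference on Computational Complexity}, pages 344--354, 2005.

\bibitem[Shamir(1992)]{Sh92}
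A.~Shamir.
IP = PSPACE.
\emph{Journal of the ACM}, 39(4):869--877, 1992.

\bibitem[Smirnov(2026)]{S26}
G.~Smirnov.
TV between Bernoulli products, up to constants.
arXiv:2609.19222, 2026.

\bibitem[Watrous(2009)]{W09}
J.~Watrous.
Semidefinite programs for completely bounded norms.
\emph{Theory of Computing}, 5:217--238, 2009.

\end{thebibliography}
\end{document}
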